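# Calibrated Fairness in Contextual Bandits without a Reward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated fairness asks that each applicant be selected with his or her probability of being the best. We show that it can be learned for individuals with features, from bandit feedback, with no model of how features relate to quality. In each round, $k$ applicants arrive independently from arbitrary unknown distributions. Only the hire's reward is seen, so the identity of the best applicant is never observed.

For any finite family $\mathcal G$ of statistical audits, our algorithm makes the hire indistinguishable from the best applicant, with expected error $O(\sqrt{k\log(k|\mathcal G|)/t})$ in every round $t$. For any finite class $\Pi$ of selection rules, it obtains fairness regret $2T\cdot\mathrm{OPT}+O(\sqrt{kT\log(k|\Pi|)})$, where $\mathrm{OPT}$ is the miscalibration of the best rule in $\Pi$. The factor 2 is optimal. Both rates are optimal up to constants for classes with at least $k$ members.

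## 1 Introduction

An employer fills one position per round. There are $k$ applicants, each with a file that predicts performance imperfectly, and the employer learns the performance only of the person hired. Always hiring the most promising file shuts out people who would often have been the best.

Liu, Radanovic, Dimitrakakis, Mandal and Parkes [1] proposed *calibrated fairness* as a remedy: the chance of being hired should equal the chance of being the best. They proved an $\tilde O((kT)^{2/3})$ bound on the cumulative deviation from this ideal, for Bernoulli rewards and applicants who are distinguished only by their group. They left open the contextual problem, in which applicants are individuals with features.

That problem has two obstacles. First, the event to be predicted is never seen. Being the best depends on $k$ rewards and a round reveals one, so the usual importance weighting does not apply. Second, errors sustain themselves, because the applicants a rule undervalues are those about whom it collects little data.

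One could assume a correct model of the rewards, but the fairness guarantee would then fail for the people the model describes badly. One could also hire at random in a fraction $\gamma$ of the rounds and learn from those hires. This costs $\gamma$ in fairness and leaves an estimation error of order $(\gamma t)^{-1/2}$, which again leads to $T^{2/3}$.

We show that no model is needed and that the optimal growth is $\sqrt T$. In the minimax sense, fair hiring generates data as useful as a free choice of whom to observe.

### 1.1 Our Results

An *audit* scores an applicant in $[0,1]$, given all $k$ files and the announced selection probabilities. Its *gap* is the mean score of the best applicant minus the mean score of the hire. We assume only that applicants arrive independently from fixed distributions.

Our main result, Theorem 4.2, gives an algorithm that for any finite family $\mathcal G$ of audits satisfies
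$$
\mathbb E\max_{g\in\mathcal G}\,\bigl|\text{gap of }g\text{ in round }t\bigr|\le C\sqrt{\frac{k\ln(2k|\mathcal G|)}{t}}\qquad\text{for every }t.
$$
It has the following consequences.

1. Each of many overlapping subpopulations is hired about as often as it supplies the best applicant.
2. Fairness regret against any finite class $\Pi$ is at most $2T\cdot\mathrm{OPT}+O(\sqrt{kT\log(k|\Pi|)})$.
3. The selection probabilities compete with $\Pi$ as forecasts of the best applicant, under any finite family of bounded proper scoring rules.

These address the questions in [1] about contexts, calibration across rounds, and scoring rules. If a valid similarity metric is supplied, the algorithm also treats similar individuals similarly in every round, with no slack.

The optimal algorithm has one exponential-time step. A polynomial-time variant replaces $\ln(2k|\mathcal G|)$ by $k+\ln|\mathcal G|$.

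Section 5 shows that the rate and the factor 2 are optimal and that independence cannot simply be dropped. Section 6 shows that adversarial arrivals can be handled at the optimal rate if a correct model class is available.

The proof has three ingredients. The first extracts exactly independent samples from selectively observed hires, without knowing the applicant distributions. The second is an unbiased estimator for the best applicant whose variance involves one inverse hiring rate, instead of a product of $k$ of them. The third is an additional audit whose success certifies that this variance will stay small.

### 1.2 Related work

Joseph et al. [2] study meritocratic fairness for contextual bandits with a known class of reward functions. Wang et al. [3] obtain $\tilde O(\sqrt T)$ fairness regret when selection should be proportional to a Lipschitz function of the mean reward that is bounded away from zero. Their contextual result assumes linear rewards. So do Gillen et al. [4] and Xue et al. [5], who impose the metric constraints of Dwork et al. [6], and Grazzi et al. [7], who use the same independent arrivals as we do. The targets in these papers are defined through mean rewards, which do not determine the probability of being the best.

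Singh et al. [8] develop a similar fairness principle for rankings. The closest work in aim is that of Devic et al. [9], who show that a multicalibrated predictor of quality yields multigroup-fair rankings. They take the predictor as given, whereas we must learn from our own hires.

Our audits follow multicalibration [10] and outcome indistinguishability [11]. The outer loop of our algorithm combines exponential weights with an expected variational inequality. This scheme comes from forecast hedging [12], in the form given by Farina and Perdomo [13]. They also treat delayed and censored outcomes. In our problem, no action ever reveals the outcome.

Constraining a policy so that its own data have low variance is an idea of Dudík et al. [14]. Our estimator uses the randomized telescoping of Rhee and Glynn [15]. With fully observed samples, the optimality of the factor 2 in total variation is known [16, 17], and sample-optimal algorithms are recent [18, 19].

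## 2 The Setting

There are $k\ge2$ arms. Arm $i$ has an unknown distribution $D_i$ over pairs $(\xi,r)$ of features and a real reward. Features lie in a standard Borel space and include the index of the arm. All functions below are measurable.

In round $t$, applicants $(x_i^t,r_i^t)\sim D_i$ arrive, independently across arms and rounds. The learner sees the *slate* $x^t=(x^t_1,\dots,x^t_k)$ and announces a lottery $\pi_t$ in the simplex $\Delta_k$. It then hires $a_t\sim\pi_t$ and sees $r^t_{a_t}$.

Let $a^*$ be the arm with the highest reward. Ties are broken by independent uniform numbers, which we regard as part of the rewards. The calibrated rule is
$$p_i^*(x)=\mathbb P(a^*=i\mid x).$$

A *policy* $Q$ is a finite list of maps from slates to lotteries. To follow it, the learner picks one of the maps uniformly at random and announces its value. We write this as $q\sim Q(x)$. The uniform lottery is $u$, and $\mathrm{TV}$ denotes total variation distance.

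### 2.1 Calibrated Fairness

**Definition 2.1 (Fairness regret [1]).** The fairness regret is $R_T=\sum_{t\le T}\mathbb E\,\mathrm{TV}(\pi_t,p^*(x^t))$. For a finite class $\Pi$ of maps from slates to lotteries, let $\mathrm{OPT}=\min_{\pi\in\Pi}\mathbb E\,\mathrm{TV}(\pi(x),p^*(x))$.

**Definition 2.2 (Audit).** An audit is a function $g(x,q)\in[0,1]^k$ of a slate and a lottery. For a fresh slate $x$ and $q\sim Q(x)$, let
$$\mathrm{gap}_Q(g)=\mathbb E\langle g(x,q),\,p^*(x)-q\rangle,\qquad \mathrm{err}(Q)=\max_{g\in\mathcal G}|\mathrm{gap}_Q(g)|.$$

**Example 2.3.** For a subpopulation $S$, take $g_i=\mathbf 1\{x_i\in S\}$. The gap is $\mathbb P(\text{best}\in S)-\mathbb P(\text{hire}\in S)$. For an interval $I$, take $g_i=\mathbf 1\{x_i\in S,\ q_i\in I\}$. This audit checks that the members of $S$ who are offered a chance in $I$ are the best as often as their chances imply.

### 2.2 Smooth Fairness

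As in [6], the learner may be given a similarity metric $d$. We require $d(\xi,\xi')$ to be at least the total variation distance between the conditional reward laws at $\xi$ and $\xi'$. A lottery is *smooth fair* at $x$ if it lies in
$$K(x)=\{q\in\Delta_k:\ |q_i-q_j|\le 2d(x_i,x_j)\text{ for all }i\ne j\}.$$
The discrete metric is always valid and imposes no constraint.

The set $K(x)$ is convex and contains $u$. It also contains $p^*(x)$, as in [1]. Indeed, replacing the reward law of $i$ by that of $j$ moves each winning probability by at most $d(x_i,x_j)$, and makes those of $i$ and $j$ equal.

We use two Chernoff bounds for a sum $S$ of independent $[0,1]$-valued variables:

- If $\mathbb ES\ge m$, then $\mathbb P(S\le m/2)\le\exp(-m/8)$.
- If $\mathbb ES\le m$, then $\mathbb P(S\ge2m)\le\exp(-m/3)$.

## 3 Estimating who was best

Throughout this section, the learner follows a fixed policy for an even number $n$ of rounds. Its mean lottery $\mu(x)$ satisfies $\mu_i(x)\ge\gamma/k$, where $\gamma=2^{-L}$ for an integer $L\ge0$.

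For features $\xi$ of arm $i$, let $z[\xi]$ be the slate $z$ with its $i$th entry replaced by $\xi$, and put $\mu(\xi\mid z)=\mu_i(z[\xi])$. The *exposure* of $\xi$ is
$$e(\xi)=k\,\mathbb E_z\,\mu(\xi\mid z)\in[\gamma,k].$$
Let $\nu$ be the feature law of a uniformly chosen applicant. By independence, the features of the hire have law $e\,d\nu$.

The learner does not know $e$, but holds a proxy $\hat e\ge\gamma$. Define
$$A_\ell=\{\xi:\hat e(\xi)\ge2^{-\ell}\}\quad(0\le\ell\le L),\qquad A_{-1}=\emptyset,\qquad \kappa=1152k,\qquad\lambda_\ell=2^{-\ell}/\kappa .$$
Note that $A_L$ is the whole feature space.

We will sort applicants into *piles* indexed by a level $\ell$ and an arm $i$. An applicant in a level-$\ell$ pile is *readable* if the features lie outside $A_\ell$ or the reward has been observed.

### 3.1 Exact samples from selective hires

Rejection sampling would remove the selection bias if $e$ were known. Using an estimate of $e$ leaves a bias that accumulates across the $k$ arms. We avoid this by conditioning on who applied while forgetting who competed against whom. The resulting hiring probabilities can be computed exactly.

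> **Algorithm 1 (`Reshuffle`).**
>
> 1. Give the $n$ applicants of each arm $i$ the names $(i,1),\dots,(i,n)$, in uniformly random order. Let $\mathcal C=(\xi_v)_v$ be the table of features by name. Let $Y_s$ be the name hired in round $s$.
> 2. For $s=1,\dots,n/2$:
>    - Compute $P_s(v)=\mathbb P(Y_s=v\mid\mathcal C,Y_1,\dots,Y_{s-1})$ for every name $v$.
>    - A *request* equals each pair $(v,\ell)$ with probability $2^{-\ell}/(72kn)$, and is otherwise empty. Put $N_s=v$ if the request is $(v,\ell)$ with $\xi_v\in A_\ell$, and $N_s=\emptyset$ otherwise.
>    - Given $Y_s$, draw $N_s$ from a maximal coupling of its law with $P_s$. Then draw the request from its conditional law given $N_s$.
>    - If the request is $(v,\ell)$ and $v$ has not been requested before, put $v$ on the level-$\ell$ pile of its arm.

Call the assignment of names to rounds the *seating*. Given $\mathcal C$, the seating is uniform. Hence $P_s$ is a ratio of finite sums that involve only $\mu$ and $\mathcal C$.

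The next lemma says that past hires almost never rule out an unhired name as the next hire.

**Lemma 3.1.** *Let $\delta=\exp(-n\gamma/(16k))$. Except with probability $3k^2n^2\delta/\gamma$, for all $s\le n/2$ and all $v\notin\{Y_1,\dots,Y_{s-1}\}$,*
$$P_s(v)\ge\frac{e(\xi_v)}{12kn}.$$

*Proof.* Fix $s$ and a name $v$ of arm $i$, and condition throughout on $\xi_v=\xi$. Let $B$ be the event that $v$ is unhired before round $s$ and the inequality fails. This event is determined by $(\mathcal C,Y_{<s})$. Let $R$ be the round in which $v$ is seated, and put $m=n-s+1>n/2$.

*Suppose first that $R\ge s$.* Put $S=\frac km\sum_{j\ge s}\mu(\xi\mid x^j)$. Its terms depend only on the other arms, so they are i.i.d., and $\mathbb ES=e(\xi)$. The Chernoff bound gives $\mathbb P(S<e(\xi)/2)\le\delta$.

Condition on $\mathcal C$, on $Y_{<s}$, and on the seating before round $s$. Condition also on the unordered collection of the $m$ remaining tuples of names with arm $i$ deleted. The order of these tuples and the seating of the remaining names of arm $i$ are then uniform and independent. So on $\{R\ge s\}$, the conditional probability of $Y_s=v$ is $S/(km)$. It follows that
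$$
\frac{e(\xi)}{12kn}\mathbb P(B)\ \ge\ \mathbb P(B,Y_s=v)\ \ge\ \frac{e(\xi)}{2kn}\bigl(\mathbb P(B,R\ge s)-\delta\bigr),
$$
and therefore
$$\mathbb P(B,R\ge s)\le\mathbb P(B)/6+\delta.\tag{1}$$

*Now suppose that $R=j<s$.* On $B$ we then have $a_j\ne i$. Swap the names of arm $i$ in rounds $j$ and $n$, keeping $a_1,\dots,a_{s-1}$ fixed. This map is injective and preserves $(\mathcal C,Y_{<s})$, so it preserves $B$.

Given $\mathcal C$, the probability of a seating together with $a_1,\dots,a_{s-1}$ is proportional to $\prod_{j'<s}\mu_{a_{j'}}(x^{j'})$. Hence
$$
\mathbb P(B,R=j)\le\mathbb E\bigl[W_j\mathbf 1\{B,R=n\}\bigr],\qquad W_j=\frac{\mu_{a_j}(x^j[\xi])}{\mu_{a_j}(x^j)}.
$$
Given $R=n$, the likelihood ratios $W_j$ for $j<s$ are i.i.d., have mean 1, and lie in $[0,k/\gamma]$. Their sum is at most $nk/\gamma$, and it exceeds $n$ with conditional probability at most $\exp(-n\gamma/(6k))\le\delta$. By symmetry, $\mathbb P(B,R=n)=\mathbb P(B,R\ge s)/m$. Summing over $j$ and using $\mathbb P(R=n)=1/n$ gives
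$$\mathbb P(B,R<s)\le n\,\mathbb P(B,R=n)+k\delta/\gamma\le2\,\mathbb P(B,R\ge s)+k\delta/\gamma.\tag{2}$$

Together, (1) and (2) give $\mathbb P(B)\le\mathbb P(B)/2+(3+k/\gamma)\delta$. Thus $\mathbb P(B)\le5k\delta/\gamma$. A union bound over the $kn^2/2$ pairs $(s,v)$ finishes the proof. ∎

**Lemma 3.2.** *The piles have the following properties.*

*(a) Given the requests, the applicants in the piles are independent, and those of arm $i$ have law exactly $D_i$.*

*(b) On the event of Lemma 3.1, every applicant in a pile with $\hat e(\xi)\le3e(\xi)$ is readable.*

*(c) Each level-$\ell$ pile has at least $2\lambda_\ell n$ members, except with probability $\exp(-\lambda_\ell n/2)$.*

*Proof.* (a) Condition on the full table of features and rewards by name, on $Y_{<s}$, and on the earlier requests. Rewards do not affect these hires, and the earlier requests were generated from $(\mathcal C,Y_{<s})$. So $Y_s$ still has law $P_s$, and the next request has its prescribed law. The requests are therefore i.i.d. and independent of the table. They place distinct entries of the table in the piles, and these entries are independent with laws $D_i$.

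(b) For such a name $v$,
$$\mathbb P(N_s=v\mid\mathcal C)=\sum_{\ell:\,2^{-\ell}\le\hat e(\xi_v)}\frac{2^{-\ell}}{72kn}\le\frac{2\hat e(\xi_v)}{72kn}\le\frac{e(\xi_v)}{12kn}.$$
If $v$ was not hired earlier, this is at most $P_s(v)$. Under a maximal coupling, $N_s=v$ then implies $Y_s=v$.

(c) At least $n/2$ names of each arm are unrequested at every step. So each of the $n/2$ steps adds to the pile with conditional probability at least $8\lambda_\ell$. The pile size dominates a binomial variable of mean $4\lambda_\ell n$, and the Chernoff bound applies. ∎

### 3.2 A multilevel estimator

Let $\phi(x,a)\in[-1,1]$, with the convention $\phi(x,\emptyset)=0$. We want to estimate $\mathbb E\phi(x,a^*)$. Let $b_\ell$ be the best applicant among those with features in $A_\ell$, and $b_\ell=\emptyset$ if there is none.

One *draw* works as follows. Choose level $\ell$ with probability $\lambda_\ell$. Remove one applicant from each of the $k$ piles of that level, form a slate $x$ from them, and return
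$$Z(\phi)=\frac{\phi(x,b_\ell)-\phi(x,b_{\ell-1})}{\lambda_\ell}.$$
If no level is chosen, return 0. The value can be computed whenever the $k$ applicants are readable, and one draw serves all $\phi$.

**Lemma 3.3.** *Let $V=\mathbb E[1/\hat e(x_{a^*})]$. If the $k$ applicants are independent with laws $D_i$, then*
$$\mathbb EZ(\phi)=\mathbb E\phi(x,a^*),\qquad|Z(\phi)|\le2\kappa/\gamma,\qquad\mathbb EZ(\phi)^2\le4\kappa(1+4V).$$

*Proof.* The mean telescopes, since $b_L=a^*$ and $b_{-1}=\emptyset$. The second claim follows from $\lambda_\ell\ge\gamma/\kappa$.

Let $\theta_\ell=\mathbb P(b_\ell\ne b_{\ell-1})$ and $U=\sum_\ell2^\ell\theta_\ell$. Then $\mathbb EZ^2\le4\kappa U$. If the overall best applicant lies in $A_{\ell-1}$, then $b_\ell=b_{\ell-1}=a^*$. Hence
$$U\le1+\mathbb E\sum_{\ell\ge1}2^\ell\,\mathbf 1\{2^\ell<2/\hat e(x_{a^*})\}\le1+4V.\qquad∎$$

So the variance bound depends only on the proxy exposure of the best applicant. A policy may rarely hire most kinds of applicant and still produce good data.

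## 4 Learning to be calibrated

We first record a standard way to choose lotteries that pass a single audit whatever the truth may be; see [12, 13].

**Lemma 4.1.** *Fix a slate $x$, a map $F:\Delta_k\to[0,1]^k$, and $\gamma'\in\{1/2,1/4,\dots\}$. Put $K'=(1-\gamma')K(x)+\gamma'u$ and $M=k/\gamma'^2$. Let $q^1=u$, and let $q^{j+1}$ be the Euclidean projection of $q^j+(\gamma'/k)F(q^j)$ onto $K'$. Then for every $p\in K(x)$,*
$$\frac1M\sum_{j\le M}\langle F(q^j),p-q^j\rangle\le2\gamma'.$$

*Proof.* Put $\alpha=\gamma'/k$ and $p'=(1-\gamma')p+\gamma'u$. Projection does not increase distances, so
$$2\alpha\langle F(q^j),p'-q^j\rangle\le\|q^j-p'\|^2-\|q^{j+1}-p'\|^2+\alpha^2k.$$
Sum over $j$ and use $\|u-p'\|\le1$. This bounds the average against $p'$ by $\gamma'$. Replacing $p'$ by $p$ adds at most $\gamma'$. ∎

The algorithm works in epochs. Besides the audits in $\mathcal G$, it faces a *coverage audit*, which gives high scores to applicants whom the policy under construction seldom hires. The hire has a low mean score on this audit by design. Passing the audit therefore shows that the best applicant has a low mean score too, and this bounds $V$ for the next epoch.

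> **Algorithm 2 (`Fair_Audit`).** Put $\Lambda=\lceil\ln(2k|\mathcal G|)\rceil$. Start with the uniform policy and $\hat e\equiv1$. For $L=0,1,2,\dots$, set
> $$\gamma=2^{-L},\quad n=512\kappa\Lambda/\gamma^2,\quad\gamma'=\gamma/2,\quad\beta=\gamma'/k,\quad\eta=\gamma/(128\kappa).$$
>
> 1. Follow the current policy for $2n$ rounds. Apply `Reshuffle` to the first $n$. Let $z^1,\dots,z^n$ be the slates of the other $n$.
> 2. Set $y_1\equiv\gamma'$. For $s=1,\dots,n$:
>    - Let $g^{s,0}_i(x,q)=\gamma'/y_s(x_i)$ be the coverage audit. Let $g^{s,1},\dots,g^{s,2|\mathcal G|}$ be a fixed list of the audits $g$ and $1-g$ for $g\in\mathcal G$.
>    - Take probability weights $w_{s,j}\propto\exp(\eta\sum_{s'<s}Z_{s',j})$.
>    - Let $Q_s(x)$ be the list from Lemma 4.1 for $F=\sum_jw_{s,j}g^{s,j}(x,\cdot)$, and let $\mu_s(x)$ be its mean.
>    - Make one draw from the piles and set $Z_{s,j}=Z(\phi_{s,j})$ for all $j$, where
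>    $$\phi_{s,j}(x,a)=\mathbb E_{q\sim Q_s(x)}\bigl[g_a^{s,j}(x,q)-\langle g^{s,j}(x,q),q\rangle\bigr].$$
>    - Set $f_s(\xi)=k\mu_s(\xi\mid z^s)$ and $y_{s+1}=(1-\beta)y_s+\beta f_s$.
> 3. The next policy is the uniform mixture of $Q_1,\dots,Q_n$, and the next proxy is $\frac1n\sum_sf_s$. If some draw met an empty pile or an unreadable applicant, the epoch *fails*. In that case use the uniform policy and $\hat e\equiv1$ instead.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for all $k\ge2$, all $D_1,\dots,D_k$, and every nonempty finite family $\mathcal G$. `Fair_Audit` always announces a smooth fair lottery, and for every $t$ the policy $Q^{(t)}$ used in round $t$ satisfies*
$$\mathbb E\,\mathrm{err}(Q^{(t)})\le C\sqrt{\frac{k\ln(2k|\mathcal G|)}{t}}.$$

*Proof.* Every lottery built in epoch $L$ lies in $K'\subseteq K(x)$ and has entries at least $\gamma'/k$. This gives smooth fairness. It also gives $f_s,y_s\in[\gamma',k]$, so the coverage audit takes values in $[0,1]$ and Section 3 applies in the next epoch.

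Fix an epoch and condition on all earlier ones. Let $V$ be the quantity in Lemma 3.3 for the current proxy. Consider the *ideal run*, in which all rewards in the piles are visible and the piles are extended by fresh samples. It agrees with the real run unless the epoch fails.

Write $\mathbb E_s$ for expectation given the first $s-1$ steps of the ideal run, and put $G_{s,j}=\mathrm{gap}_{Q_s}(g^{s,j})$. Lemmas 3.2(a) and 3.3 give
$$\mathbb E_sZ_{s,j}=G_{s,j},\qquad|\eta Z_{s,j}|\le1,\qquad\mathbb E_sZ_{s,j}^2\le\sigma^2:=4\kappa(1+4V).$$
Let $Q'$, $\hat e'$, $e'$ and $V'$ be the policy, proxy, exposure and value of $V$ produced by the ideal run.

**Step 1: all audits have small gap.** Put $\mathcal E=\max_j\frac1n\sum_sG_{s,j}$. Gaps are linear in the policy, so $\mathrm{err}(Q')\le\mathcal E$.

We use $\ln(2|\mathcal G|+1)\le\Lambda$, and $\exp(z)\le1+z+z^2$ for $|z|\le1$. Tracking the sum of the unnormalized weights gives
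$$\max_j\sum_sZ_{s,j}\le\frac\Lambda\eta+\sum_s\sum_jw_{s,j}\bigl(Z_{s,j}+\eta Z_{s,j}^2\bigr).$$
Lemma 4.1 with $p=p^*(x)$ gives $\sum_jw_{s,j}G_{s,j}\le\gamma$. So the right side has mean at most $\Lambda/\eta+n\gamma+n\eta\sigma^2$.

The same exponential inequality gives $\mathbb E_s\exp(\eta(G_{s,j}-Z_{s,j}))\le\exp(\eta^2\sigma^2)$. Iterating over $s$, summing over $j$ and applying Jensen's inequality, we get
$$\mathbb E\max_j\sum_s(G_{s,j}-Z_{s,j})\le\Lambda/\eta+n\eta\sigma^2.$$
Adding the two bounds yields
$$\mathbb E\,\mathcal E\le\gamma+\frac{2\Lambda}{\eta n}+2\eta\sigma^2\le\gamma\,(2+V/4).\tag{3}$$

**Step 2: the new proxy covers the best applicant.** Fix $\xi$ and put $c_s=\beta f_s(\xi)/y_s(\xi)\in[0,1]$. Since $\beta\le1/4$,
$$\ln\frac{y_{s+1}}{y_s}=\ln(1-\beta+c_s)\ge\ln(1-\beta)+\ln(1+c_s)\ge-2\beta+c_s/2.$$
Summing over $s$ gives, at every $\xi$,
$$\frac1n\sum_s\frac{f_s}{y_s}\le4+\frac{2\ln(k/\gamma')}{\beta n}\le5,\tag{4}$$
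where we used $\ln(k/\gamma')\le\Lambda/\gamma'$.

Next, $\beta\sum_s(f_s-y_s)=y_{n+1}-y_1\ge0$. So $\hat e'\ge\frac1n\sum_sy_s$, and by convexity $1/\hat e'\le\frac1n\sum_s1/y_s$.

Let $e_s$ be the exposure of $Q_s$. The gap of the coverage audit is
$$G_{s,0}=\gamma'\Bigl(\mathbb E_{x,a^*}\frac1{y_s(x_{a^*})}-\int\frac{e_s}{y_s}\,d\nu\Bigr).$$
Hence $V'\le\mathcal E/\gamma'+\frac1n\sum_s\int(e_s/y_s)\,d\nu$. The slate $z^s$ is fresh, so $\mathbb E_sf_s=e_s$. Now (3) and (4) give
$$\mathbb EV'\le9+V/2.\tag{5}$$

**Step 3: the new proxy rarely overstates exposure.** Fix $\xi$. Since $f_s/k\in[0,1]$, we have $\mathbb E_s\exp(f_s/k)\le\exp(2e_s/k)$. Also $e'=\frac1n\sum_se_s\ge\gamma'$. So $\hat e'>3e'$ implies $\sum_s(f_s-2e_s)>n\gamma'$, and Markov's inequality gives
$$\mathbb P\bigl(\hat e'(\xi)>3e'(\xi)\bigr)\le\exp(-n\gamma'/k).\tag{6}$$
This also holds for the real run, because after a failure both functions equal 1.

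**Step 4: failure is rare.** From now on we also average over the earlier epochs. By Lemma 3.2, a failure requires one of the following events.

- One of the $kn$ named applicants has $\hat e>3e$. This cannot happen when $L=0$. Otherwise, (6) for the previous epoch bounds its probability by $kn\exp(-n\gamma/(4k))$.
- The event of Lemma 3.1 does not hold.
- Some level-$\ell$ pile has fewer than $2\lambda_\ell n$ members, or level $\ell$ is drawn more than $2\lambda_\ell n$ times. Over all piles, this has probability at most $2k(L+1)\exp(-n\gamma/(3\kappa))$.

Since $L+1\le1/\gamma$, the total probability is at most $6k^2n^2\gamma^{-1}\exp(-170\Lambda/\gamma)$. We have $n<2^{20}k\Lambda/\gamma^2$, so $\ln(6k^2n^2/\gamma^2)\le42\Lambda/\gamma$. The failure probability is therefore at most $\gamma$.

**Step 5: induction over epochs.** Let $V_L$ be the value of $V$ in epoch $L$. It equals 1 initially and after a failure. By (5),
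$$\mathbb EV_{L+1}\le10+\mathbb EV_L/2,$$
so $\mathbb EV_L\le20$ for all $L$. By (3) and Step 4, the policy built in epoch $L$ has expected error at most $8\cdot2^{-L}$. Thus the policy used in epoch $L$ has expected error at most $16\cdot2^{-L}$, which is trivial for $L=0$.

Finally, a round $t$ in epoch $L$ satisfies $t\le\frac83\cdot512\kappa\Lambda\,4^L$. Hence $2^{-L}=O(\sqrt{k\Lambda/t})$. ∎

**Corollary 4.3.** *For any nonempty finite class $\Pi$, `Fair_Audit` with a suitable family of $|\Pi|$ audits satisfies, for all $T$,*
$$R_T\le2T\cdot\mathrm{OPT}+2C\sqrt{kT\ln(2k|\Pi|)}.$$

*Proof.* For $\pi\in\Pi$, let $g^\pi_i(x,q)=\mathbf 1\{q_i<\pi_i(x)\}$. Then
$$\mathrm{TV}(q,\pi)=\langle g^\pi,\pi-q\rangle\le\mathrm{TV}(\pi,p^*)+\langle g^\pi,p^*-q\rangle.$$
By the triangle inequality, $\mathrm{TV}(q,p^*)\le2\,\mathrm{TV}(\pi,p^*)+\langle g^\pi,p^*-q\rangle$. Take the best $\pi$, take expectations, and sum Theorem 4.2 over $t$. ∎

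In particular, if $p^*\in\Pi$ then fairness regret is $O(\sqrt{kT\log(k|\Pi|)})$, however complicated the reward distributions are.

### 4.1 Proper scoring rules and comparison feedback

A loss $\mathcal L(q,i)\in[0,1]$ is *proper* if $\sum_iq_i\mathcal L(q,i)\le\sum_iq_i\mathcal L(q',i)$ for all $q,q'$.

**Proposition 4.4.** *Given $m$ proper losses and a finite class $\Pi$, `Fair_Audit` can ensure, for each of the losses and every $t$,*
$$\mathbb E\,\mathcal L(\pi_t,a_t^*)\le\min_{\pi\in\Pi}\mathbb E\,\mathcal L(\pi(x),a^*)+2C\sqrt{k\ln(2km|\Pi|)/t}.$$

*Proof.* Following Gopalan et al. [20], use the audits $g_i=\frac12(1+\mathcal L(q,i)-\mathcal L(\pi(x),i))$. Properness gives $\langle g,q\rangle\le1/2$. The excess loss over $\pi$ equals $2\,\mathbb E\langle g,p^*\rangle-1$, which is at most twice the gap. ∎

Taking the union of the audit families gives all these guarantees at once.

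The algorithm uses rewards only to find $b_\ell$ and $b_{\ell-1}$. This takes at most $k-1$ comparisons, and a draw chooses a level with probability at most $2/\kappa$. So Theorem 4.2 holds without numerical rewards, using fewer than one pairwise comparison per round in expectation, and with no ranking model. These comparisons are between past hires, whereas the duels in [1] are between fresh draws from two arms.

### 4.2 A polynomial-time variant

Computing $P_s$ by enumeration takes exponential time. We now replace it by approximate rejection sampling. We count an audit evaluation, or a projection onto $K'$, as one operation. Write $H^2(P,\tilde P)=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$.

**Theorem 4.5.** *Theorem 4.2 holds with $k+\ln|\mathcal G|$ in place of $\ln(2k|\mathcal G|)$ for an algorithm that takes time polynomial in $k$, $|\mathcal G|$ and $t$ in round $t$.*

*Proof.* Take $\Lambda=k+\lceil\ln|\mathcal G|\rceil$, $n=C_0\kappa\Lambda/\gamma^2$ and $\eta=c\gamma/\kappa$, for constants $c$ and $C_0$ chosen below. Add $n$ rounds to each epoch. Let $\tilde e(\xi)\ge\gamma$ be the average of $k\mu(\xi\mid z)$ over their slates, and define the sets $A_\ell$ using $\tilde e$.

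Replace `Reshuffle` by the following step in each of its $n$ rounds. Toss a fair coin.

- On heads, send the hire to level $\ell$ with probability $2^{-\ell-1}\mathbf 1\{\xi\in A_\ell\}/\tilde e(\xi)$.
- On tails, pick an applicant uniformly and send that applicant to level $\ell$ with probability $2^{-\ell-1}\mathbf 1\{\xi\notin A_\ell\}$.

In each case the probabilities sum to at most 1, and every applicant sent is readable. Given $\tilde e$, a round feeds pile $(\ell,i)$ according to the measure
$$\frac{2^{-\ell}}{4k}\rho_\ell\,dD_i,\qquad\rho_\ell=e/\tilde e\ \text{ on }A_\ell,\quad\rho_\ell=1\ \text{ elsewhere}.$$
In the ideal run, continue this procedure indefinitely. The piles are then independent i.i.d. sequences with laws proportional to $\rho_\ell\,dD_i$.

*The distortion.* Put $\chi_\ell=\sum_i\int(1-\sqrt{\rho_\ell})^2dD_i$ and $W=\sum_\ell2^{-\ell}\chi_\ell$. Summing the geometric series gives $W\le2k\int(\sqrt e-\sqrt{\tilde e})^2d\nu$. Since $\operatorname{Var}\tilde e\le ke/n$, we get $\mathbb EW\le2k^2/n\le\gamma^2/C_0$.

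Normalizing $\sqrt{\rho_\ell}$ in $L^2(D_i)$ at most doubles its distance from 1, and $H^2$ is subadditive over products. So the $k$ applicants in a level-$\ell$ draw are within Hellinger distance $H_\ell\le2\sqrt{\chi_\ell}$ of their true joint law.

The event $b_\ell\ne b_{\ell-1}$ has true probability $\theta_\ell$. By Cauchy–Schwarz, the two laws differ on it by at most $2H_\ell\sqrt{\theta_\ell}+H_\ell^2$ in $L^1$. Its distorted probability is at most $2\theta_\ell+2H_\ell^2$. With $U=\sum_\ell2^\ell\theta_\ell$ as before, the bias and second moment of $Z$ are therefore at most
$$b=8\sqrt{UW}+8W/\gamma,\qquad\sigma^2=8\kappa(U+4W/\gamma^2).$$

*The recursion.* Chebyshev's inequality gives $\mathbb E[1/\tilde e]\le2/e+4k/(n\gamma e)\le3/e$ pointwise. By (6) for the previous epoch, $\mathbb E[1/e(x_{a^*})]\le3\,\mathbb EV+1$. The proof of Lemma 3.3 then gives $\mathbb EU\le13+36\,\mathbb EV$.

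The bias adds $2b$ to the first bound in (3). Hence
$$\frac{\mathbb E\,\mathcal E}{\gamma}\le1+16\sqrt{\frac{\mathbb EU}{C_0}}+\frac{16}{C_0}+\frac2{cC_0}+16c\Bigl(\mathbb EU+\frac4{C_0}\Bigr).$$
This is at most $2+\mathbb EV/4$ if $c$ is small and $C_0$ is then chosen large. Steps 2 and 3 are unchanged.

Except with probability $4\gamma/C_0$, every $\chi_\ell\le W/\gamma$ is at most $1/4$. Then $\int\rho_\ell\,dD_i\ge1/4$, so each round feeds each pile with probability at least $8\lambda_\ell$. The last item of Step 4 now bounds the total failure probability by $\gamma$ for large $C_0$. Step 5 follows as before.

*Running time.* Store the weights $w_s$ and the values of $y_s$ on the members of $z^s$. Computing $f_s(\xi)$ at a new point then needs only $y_s(\xi)$ and one run of the iteration in Lemma 4.1. So all the functions involved can be evaluated in polynomial time, in increasing order of $s$. ∎

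## 5 Lower bounds

**Theorem 5.1.** *For all $k\ge2$ and $m,T\ge1$, there is a class $\Pi$ of $2^m$ rules such that every algorithm has*
$$R_T\ge\tfrac1{256}\min\{T,\sqrt{kmT}\}$$
*on some instance with $p^*\in\Pi$. This holds even if, after each hire, the learner may choose which one of the $k$ rewards to observe.*

*Proof.* Put $\epsilon=\min\{\frac12,\frac14\sqrt{km/T}\}$. Each applicant has a uniform type $(j,s)\in[m]\times\{\pm1\}$. In instance $\sigma\in\{\pm1\}^m$, the reward is Bernoulli with mean $(1+\epsilon\sigma_js)/(2k)$. Let $\Pi$ consist of the calibrated rules of these instances, and draw $\sigma$ uniformly.

Averaged over types, each rival has mean reward $1/(2k)$. So raising an applicant's reward from 0 to 1 raises the winning probability by at least $(1-\frac1{2k})^{k-1}(1-\frac1k)\ge\frac14$. It follows that the best applicant has type $(j,s)$ with probability $(1+\alpha\epsilon\sigma_js)/(2m)$, where $\alpha\ge1/8$ depends only on $k$.

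Consider the law of the hire's type in round $t$, given the earlier history. It depends on $\sigma$ only through that history. Let $\hat\sigma_j$ be the sign that this law favors among $(j,\pm1)$. Passing from slates to types cannot increase total variation. So the regret in round $t$ is at least
$$\frac{\alpha\epsilon}{2m}\sum_j\mathbb P(\hat\sigma_j\ne\sigma_j).$$

We apply Assouad's method. When $\sigma_j$ is flipped, each observed reward of type $(j,\pm1)$ contributes at most $8\epsilon^2/k$ to the KL divergence between the histories. Other rewards contribute nothing. Averaged over $j$, the divergence is at most $8\epsilon^2T/(km)\le1/2$. By Pinsker's and Jensen's inequalities, the average error probability is at least $1/4$. Hence $R_T\ge T\epsilon/64$. ∎

When $p^*\in\Pi$, the regret in a round equals the expected gap of the audit $g^{p^*}$. So the rates in Theorem 4.2 and Corollary 4.3 are both optimal for classes of size at least $k$.

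The next result concerns the other features of the upper bound. Following [1], call an algorithm *$(\epsilon_1,\epsilon_2,\delta)$-fair* if, with probability at least $1-\delta$, it always keeps $|\pi_t(i)-\pi_t(j)|$ at most $\epsilon_2$ plus $\epsilon_1$ times the total variation distance between the two applicants' true reward laws.

**Proposition 5.2.** *Let $k=2$.*

*(a) For each $c<2$, there are $b>0$ and a class of two rules such that, for every $T$, every algorithm has $R_T\ge cT\cdot\mathrm{OPT}+bT$ on some instance.*

*(b) If the two applicants' features may be dependent, every algorithm has $R_T\ge T/3$ on some instance in which $p^*$ is one of two known rules.*

*(c) For each $T$, there are $T+1$ instances such that any algorithm that is $(\epsilon_1,\epsilon_2,1/2)$-fair on all of them has $R_T\ge(1-\epsilon_2)T/16$ on one of them.*

*Proof.* In (a) and (b), $\sigma$ is a uniform sign and $M$ is large compared with $T^2$.

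(a) The two rules hire arm 1 with probabilities $\frac12\pm\epsilon$. Arm 2 always has reward $1/2$. Arm 1 has a uniform feature $j\in[M]$ and a Bernoulli reward of mean $\theta_j$, so $p_1^*=\theta_j$.

Put $\alpha=2\epsilon/(1+2\epsilon)$. Independently for each $j$, let $\theta_j=(1-\sigma)/2$ with probability $\alpha$, and $\theta_j=\frac12+\sigma\epsilon$ otherwise. Then $\mathbb E[\theta_j\mid\sigma]=1/2$ and $\mathbb E\,\mathrm{OPT}\le\epsilon$.

If no feature repeats, the observed rewards of arm 1 are fair coins independent of $\sigma$. So $\pi_t$ is independent of the current $\theta_j$, whose law is symmetric about $1/2$. The regret per round is then at least $\mathbb E|\theta_j-\frac12|=\alpha$. Thus the average of $R_T$ is at least $(1-T^2/M)\alpha T$. Choose $\epsilon$ with $\alpha>c\epsilon$, and then take $M$ large.

(b) Draw $\psi(1),\dots,\psi(M)$ independently and uniformly from $[M]$. In each round, both applicants carry the same uniform tag $j\in[M]$. Their rewards are $\psi(j)$ and $\psi(j)+\sigma$, so the same arm is always best.

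Except with probability $(T^2+T)/M$, the observed rewards can be coupled with independent uniform elements of $[M]$ that do not depend on $\sigma$. The average regret per round is therefore at least $\frac12-(T^2+T)/M$.

(c) We adapt an indistinguishability argument of Joseph et al. [2]. Assume $\epsilon_2<1$, since otherwise there is nothing to prove. Arm 2 has reward 0, and arm 1 has a uniform feature in $[T]$. In instance 0, arm 1 always has reward 1. Instance $j$ differs only in that feature $j$ has reward 0.

Instances 0 and $j$ are indistinguishable up to the lottery announced when $j$ first appears. In instance $j$, the two reward laws are equal at that time. So in instance 0, with probability at least $1-\exp(-1)-1/2\ge1/8$, feature $j$ appears and first receives a chance of at most $(1+\epsilon_2)/2$. Each such event costs at least $(1-\epsilon_2)/2$. Sum over $j$. ∎

Part (c) explains why Theorem 4.2 takes the metric as an input.

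## 6 Adversarial slates

By Proposition 5.2(b), dependent arrivals require a further assumption. A correct model class suffices, even when an adaptive adversary chooses the slates.

Suppose that rewards are independent given the slate, with laws $f^*(\cdot\mid x_i)$. Here $f^*$ belongs to a known finite class $\mathcal F$ with $|\mathcal F|\ge2$. We extend the stochastic-dominance Thompson sampling of [1].

> **Algorithm 3.** Maintain the posterior on $\mathcal F$ from a uniform prior. Let $q$ be the law of the best arm when rewards are drawn independently from the applicants' posterior predictive laws. Announce $(1-\gamma)q+\gamma u$, where $\gamma=\min\{1,2\sqrt{k\ln|\mathcal F|/T}\}$.

**Theorem 6.1.** *Algorithm 3 has $R_T\le16\sqrt{kT\ln|\mathcal F|}$. In every round, it is smooth fair with respect to total variation between the posterior predictive laws.*

*Proof.* Smoothness follows as in Section 2.2. For the regret we may assume $\gamma\le1/2$, since otherwise the bound exceeds $T$.

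Fix a round. Let $P_i$ and $\tilde P_i$ be the true and predictive reward laws, and put $H_i=H(P_i,\tilde P_i)$. Couple each pair maximally, independently across arms and with shared tie-breakers. If the two winners differ, then one of them has different rewards in the two samples.

Let $h_i(r)$ be the probability that $i$ wins with reward $r$ against the true rivals. The probability that $i$ is the true winner and its two rewards differ is
$$\int h_i\,d(P_i-\tilde P_i)_+\le2H_i\Bigl(\int h_i^2\,dP_i\Bigr)^{1/2}\le2H_i\sqrt{p_i^*}.$$
The same bound holds for the predicted winner, with $q_i$ in place of $p_i^*$. Put $\tau=\mathrm{TV}(p^*,q)$. Using $\sqrt{p_i^*}\le\sqrt{q_i}+\sqrt{(p_i^*-q_i)_+}$, we obtain
$$\tau\le4\sum_i\sqrt{q_i}H_i+2\Bigl(\tau\sum_iH_i^2\Bigr)^{1/2},\qquad\text{so}\qquad\tau\le8\sum_i\sqrt{q_i}H_i+4\sum_iH_i^2.$$

Let $I_t=\sum_i\pi_t(i)H_i^2$. Since $\pi_t(i)\ge\max\{q_i/2,\gamma/k\}$, the regret in this round is at most $\gamma+8\sqrt{2kI_t}+4kI_t/\gamma$.

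The product of the predictive densities of the observed rewards is at least $1/|\mathcal F|$ times their likelihood under $f^*$. Together with $H^2\le\mathrm{KL}$, this gives the standard bound $\sum_t\mathbb EI_t\le\ln|\mathcal F|$ (see [21]). Summing over rounds with Cauchy–Schwarz yields $R_T\le(4+8\sqrt2)\sqrt{kT\ln|\mathcal F|}$. ∎

The instances in Theorem 5.1 form a model class of size $2^m$, so this rate is also optimal.

## 7 Conclusion

A learner that sees only its own hires can make them statistically indistinguishable from the best applicants, at the optimal rate and without a model of quality. The hires of the policy itself supply enough data, provided the policy passes one additional audit on the applicants it seldom hires.

Several questions remain. We do not have a polynomial-time algorithm with the optimal dependence on $k$ when $\log|\mathcal G|$ is much smaller than $k$. Our algorithms also enumerate the audits, and it would be useful to replace this by an optimization oracle. For classes smaller than $k$, our bounds leave a gap of at most $O(\sqrt{\log k})$. Finally, the same problem can be posed for several hires per round and for full rankings.

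## References

[1] Y. Liu, G. Radanovic, C. Dimitrakakis, D. Mandal, D. C. Parkes. Calibrated fairness in bandits. arXiv:1707.01875, 2017.

[2] M. Joseph, M. Kearns, J. Morgenstern, A. Roth. Fairness in learning: Classic and contextual bandits. NeurIPS 2016.

[3] L. Wang, Y. Bai, W. Sun, T. Joachims. Fairness of exposure in stochastic bandits. ICML 2021.

[4] S. Gillen, C. Jung, M. Kearns, A. Roth. Online learning with an unknown fairness metric. NeurIPS 2018.

[5] G. Xue, F. Wang, F. Jiang, Z. Zhao, Y. Yu. Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979, 2026.

[6] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.

[7] R. Grazzi, A. Akhavan, J. I. T. Falk, L. Cella, M. Pontil. Group meritocratic fairness in linear contextual bandits. NeurIPS 2022.

[8] A. Singh, D. Kempe, T. Joachims. Fairness in ranking under uncertainty. NeurIPS 2021.

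[9] S. Devic, A. Korolova, D. Kempe, V. Sharan. Stability and multigroup fairness in ranking with uncertain predictions. arXiv:2402.09326, 2024.

[10] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.

[11] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, G. Yona. Outcome indistinguishability. STOC 2021.

[12] D. P. Foster, S. Hart. Forecast hedging and calibration. Journal of Political Economy, 2021.

[13] G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592, 2026.

[14] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI 2011.

[15] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

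[16] S.-O. Chan, I. Diakonikolas, R. A. Servedio, X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. NeurIPS 2014.

[17] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT 2019.

[18] S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

[19] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

[20] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023.

[21] D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
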